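\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\FFA}{\mathrm{FFA}}
\newcommand{\LN}{\mathrm{LN}}
\DeclareMathOperator{\ELC}{ELC}
\DeclareMathOperator{\erank}{erank}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Counting Error Directions: A Short Proof of the\\
Capacity Gap between Forward-Forward and Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

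\begin{abstract}
Wu, Liu and Chen compare the Forward-Forward Algorithm (FFA) with backpropagation (BP) through the \emph{effective learning capacity}, the sum over layers of the excess effective rank of the error signals. Their main theorem says that this capacity grows linearly with depth for BP, and stays bounded for FFA when the representation kernel contracts. We give a short, self-contained proof. Kernel contraction follows from the strong law of large numbers, without the multiplicative ergodic theorem. The FFA bound follows from one Rayleigh quotient, and the BP bound from one triangle inequality in the Schatten $4$-norm. Linear growth for BP turns out to need no concentration of the Jacobians. The explicit BP constant does need it: we exhibit a network on which the constant fails as printed, and we prove it under a condition weaker than the one used in the original proof.
\end{abstract}

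\section{Introduction}

Backpropagation sends each layer an error signal derived from one global loss. The Forward-Forward Algorithm~\cite{hinton} gives each layer its own objective and passes no gradient between layers. Wu, Liu and Chen~\cite{wlc} measure what this locality costs by counting the directions that the error signals span.

The setting is a residual network of width $d$ and depth $L$, evaluated on $N\ge2$ inputs $h_i^{(0)}=x_i$:
\begin{equation}\label{eq:net}
h_i^{(\ell)}=h_i^{(\ell-1)}+\frac1L\,\phi\bigl(\LN(W^{(\ell)}h_i^{(\ell-1)})\bigr).
\end{equation}
Here $\phi$ is the activation and $\LN(z)=z^\circ/\sqrt{\|z^\circ\|^2/d+\varepsilon_0}$, where $z^\circ$ is $z$ with its mean removed. Given a goodness function $G$ and a threshold $\theta$, FFA trains layer $\ell$ on
\begin{equation}\label{eq:loss}
\cL^{(\ell)}=\sum_{i=1}^N w_i\log(1+e^{u_i}),\qquad u_i=\mp\bigl(G(h_i^{(\ell)})-\theta\bigr),\qquad w_i=1/n^{\pm}.
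\end{equation}
The upper signs apply to the $n^+$ positive samples and the lower signs to the $n^-$ negative ones. If an algorithm $\mathcal A$ delivers the error signal $\delta_i^{(\ell),\mathcal A}\in\R^d$ to layer $\ell$ on sample $i$, its effective learning capacity is
\[
\ELC(\mathcal A):=\sum_{\ell=1}^L\bigl(\erank(\Gamma^{(\ell),\mathcal A})-1\bigr),\qquad
\Gamma^{(\ell),\mathcal A}:=\frac1N\sum_{i=1}^N\delta_i^{(\ell),\mathcal A}(\delta_i^{(\ell),\mathcal A})^\top,
\]
where $\erank(\Gamma):=(\tr\Gamma)^2/\tr(\Gamma^2)\in[1,d]$ and $\erank(0):=1$.

\subsection{Main Results}

The analysis of~\cite{wlc} culminates in its Theorem~3.3: $\ELC(\BP)=\Omega(L)$ and $\ELC(\FFA)=O(1)$, with explicit bounds. It rests on a kernel contraction theorem (Theorem~3.1 there), derived from Oseledets' theorem~\cite{oseledets}, and a rank preservation theorem (Theorem~3.2 there), derived by a five-step expansion of Gram matrices. We ask:
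\begin{center}
\textbf{Q)} \emph{How much of this machinery does the capacity gap require?}
\end{center}
We reprove all three theorems, under the same numbers, from two elementary lemmas.

\paragraph{R1) Kernel contraction: one walk.}
A nonlinear orbit near a fixed point is a product of slightly perturbed matrices. A single greedy decomposition of the layers into blocks controls all such products at once. It gives both the existence of the Lyapunov exponent and the nonlinear envelope (Theorem~\ref{thm:kernel}). The only probabilistic tools are the strong law and the zero--one law for i.i.d.\ sequences.

\paragraph{R2) Capacity: two norm estimates.}
We work with the matrix of error signals in place of its Gram matrix. BP perturbs that matrix additively, so no cross terms arise. For FFA its columns lie near one line, and their squared distance from the line is what the kernel controls. Both halves of Theorem~\ref{thm:elc} follow (Lemma~\ref{lem:erank} has the two estimates).

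\paragraph{The statement being proved.}
The printed theorems of~\cite{wlc} omit some conditions that appear in their proofs, and Section~\ref{sec:fund} states them. One omission needs emphasis. The explicit BP inequalities are printed for an arbitrary Jacobian deviation $\tau_J$, and in that generality they are \emph{false} (Proposition~\ref{prop:example}). The original proof obtains the effective-rank inequality up to a factor $1-o(1)$ when $\tau_J\sqrt r\to0$, where $r$ is the effective rank at the output. We obtain the capacity inequality exactly once $\tau_Jr^{1/4}$ is below an explicit constant, and the exponent $1/4$ is optimal. We prove the conclusion $\ELC(\BP)=\Omega(L)$ with no condition on $\tau_J$.

The optimization bounds of~\cite{wlc} play no part in the capacity theorem. Appendix~\ref{app:opt} gives a short proof of them as well.

\subsection{Related Work}

\textbf{Forward-Forward.}
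The algorithm is Hinton's~\cite{hinton}, and Chen~\cite{chen} studies its scaling empirically. The capacity, the kernel model and the theorem are due to Wu, Liu and Chen~\cite{wlc}. We know of no other proof of their theorem.

\textbf{Random matrix products.}
The existence of the top exponent is the theorem of Furstenberg and Kesten~\cite{fk}, a case of Kingman's subadditive theorem~\cite{kingman}. The walk in Lemma~\ref{lem:walk} is the one in Steele's proof of Kingman's theorem~\cite{steele}, which is close to that of Katznelson and Weiss~\cite{kw}. Treating nonlinear orbits as perturbed products goes back at least to Ruelle~\cite{ruelle}. Barrientos and Malicet~\cite{bm} prove general local contraction theorems under a negative exponent. We claim no new ergodic theory. Our adaptation is to run Steele's walk on the worst perturbed product, so that one argument does both jobs.

\textbf{Effective rank.}
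Ratios of Schatten norms are standard substitutes for rank~\cite{tropp,tv}. Ipsen and Saibaba~\cite{is} prove product and perturbation bounds for the related $p$-stable ranks. Lemma~\ref{lem:erank}(b) is a bound of that kind in which each column has its own multiplier.

\section{Error-Signal Fundamentals}\label{sec:fund}

Put $\tilde h_i^{(\ell)}:=\LN(h_i^{(\ell)})$, with the convention $\|\tilde h_i^{(\ell)}\|^2=d$ of~\cite{wlc}. The representation kernel is $\Sigma^{(\ell)}_{ij}:=\langle\tilde h_i^{(\ell)},\tilde h_j^{(\ell)}\rangle/d$, and $J_N$ is the all-ones matrix. The first assumption is the hypothesis of~\cite[Theorem~3.1]{wlc}.

\begin{assumption}[Kernel dynamics]\label{ass:kernel}
The weights $W^{(1)},W^{(2)},\dots$ are i.i.d.\ with $\E\log^+\|W\|_\op<\infty$, and $\Sigma^{(\ell)}=T_{W^{(\ell)}}(\Sigma^{(\ell-1)})$ for $1\le\ell\le L$. The maps $T_W$ do not depend on $L$, fix $J_N$, and are $C^1$ near $J_N$. The derivative $A_W:=\mathrm DT_W(J_N)$ satisfies $\|A_W\|\le C_{\rm lin}(1+\|W\|_\op)^{q_{\rm lin}}$.
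\end{assumption}

The original theorem also requires the kernels to stay in a ``linearization neighborhood'', which it does not define. It has to be small, since it cannot contain a second common fixed point of the maps. Fix any measurable $K_W\ge1$ with $\E\log K_W<\infty$, and put
\[
\mathcal U_W(\epsilon):=\bigl\{\Sigma:\ \|T_W(\Sigma)-J_N-A_W(\Sigma-J_N)\|_F\le\epsilon K_W\|\Sigma-J_N\|_F\bigr\}.
\]
By differentiability, this is a neighborhood of $J_N$ for every $\epsilon>0$. The choice $K_W=1$ is always allowed, so no hypothesis is added. The proof in~\cite{wlc} invokes a quadratic remainder. If the remainder is at most $K_W\|\Sigma-J_N\|_F^2$, then $\mathcal U_W(\epsilon)$ contains the deterministic ball of radius $\epsilon$.

\begin{assumption}[FFA signals]\label{ass:ffa}
In each layer, $\delta_i^{(\ell),\FFA}=\alpha_i\nabla G_i(\tilde h_i^{(\ell)})$ with $|\alpha_i|\le1$. Each $\nabla G_i$ is $L_G$-Lipschitz, and at each point $h$ the vectors $\nabla G_1(h),\dots,\nabla G_N(h)$ lie on one line through $0$. Moreover, $\tr\Gamma^{(\ell),\FFA}\ge c_0>0$, with $c_0$ independent of $\ell$ and $L$.
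\end{assumption}

The $\alpha_i$ are the signed sigmoid weights from~\eqref{eq:loss}. Collinearity is automatic when all samples share one goodness function. These conditions are those of the proof of~\cite[Theorem~3.3(b)]{wlc}, which treats the collinear class, bounds the leading coefficient of $\Gamma^{(\ell),\FFA}$ from below, and identifies the argument of $\nabla G$ with the normalized representation. Some such identification is needed for the kernel to control the signals. Indeed, if $v\perp\one$ and $\|v\|^2=d$, then $v+\one$ and $v-\one$ have the same normalization but are orthogonal.

For BP, put $F_i^{(\ell)}:=\partial h_i^{(L)}/\partial h_i^{(\ell)}$, so that $\delta_i^{(\ell),\BP}=(F_i^{(\ell)})^\top\delta_i^{(L),\BP}$. We write
\[
\Gamma^{(L)}:=\Gamma^{(L),\BP}\ne0,\qquad r:=\erank(\Gamma^{(L)}),\qquad r_\ell:=\erank(\Gamma^{(\ell),\BP}).
\]
The next two assumptions are the two halves of~\cite[Assumption~5]{wlc}.

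\begin{assumption}[Residual Jacobians]\label{ass:res}
For all $i$ and $\ell$, $\|\partial h_i^{(\ell)}/\partial h_i^{(\ell-1)}-I\|_\op\le\bar\rho/L$.
\end{assumption}

\begin{assumption}[Jacobian concentration]\label{ass:conc}
For each $\ell$ there is a matrix $\bar F^{(\ell)}$ with singular values in $[e^{-\bar\rho},e^{\bar\rho}]$ such that $\|F_i^{(\ell)}-\bar F^{(\ell)}\|_\op\le\tau_J$ for all $i$.
\end{assumption}

The following lemma contains the linear algebra for both algorithms.

\begin{lemma}[Two effective-rank estimates]\label{lem:erank}
Let $\Gamma=\frac1N\sum_i\delta_i\delta_i^\top\ne0$, where $\delta_i\in\R^d$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item For every unit vector $v$,
\[
\erank(\Gamma)-1\le\frac{2d}{\tr\Gamma}\cdot\frac1N\sum_i\dist(\delta_i,\R v)^2.
\]
\item Suppose that $\|F_i-\bar F\|_\op\le\tau$ and $\sigma_{\min}(F_i)\ge s>0$ for all $i$. Then $\Gamma':=\frac1N\sum_iF_i^\top\delta_i\delta_i^\top F_i$ satisfies
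\[
\erank(\Gamma')\ge\erank(\Gamma)\left(\frac{s}{\|\bar F\|_\op+\tau\erank(\Gamma)^{1/4}}\right)^4.
\]
\end{enumerate}
\end{lemma}
We prove Lemma~\ref{lem:erank} in Appendix~\ref{app:erank}.

\section{Why the Capacities Separate: Collapse and Transport}

\paragraph{Collapse of the kernel.}
We begin with the forward pass.

\begin{theorem}[Product rate and collapse envelope]\label{thm:kernel}
Under Assumption~\ref{ass:kernel}, the following hold.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Almost surely, $\frac1\ell\log\|A_{W^{(\ell)}}\cdots A_{W^{(1)}}\|$ converges to a constant $\lambda_1\in[-\infty,\infty)$.
\item For every real $c>\lambda_1$ there are a constant $\epsilon>0$ and an almost surely finite $C_{\rm env}\ge1$, both independent of $L$, with the following property. If $\Sigma^{(\ell-1)}\in\mathcal U_{W^{(\ell)}}(\epsilon)$ for $1\le\ell\le L$, then
\[
\|\Sigma^{(\ell)}-J_N\|_F\le C_{\rm env}\,e^{c\ell}\,\|\Sigma^{(0)}-J_N\|_F,\qquad0\le\ell\le L.
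\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:kernel}. For $-\infty<\lambda_1<0$, the choice $c=\lambda_1/2$ gives the envelope of~\cite{wlc}. As there, we write $\bar\rho^*:=e^{\lambda_1}$.

\paragraph{Transport of the BP signal.}
The next result is the layerwise bound, with its dependence on $\tau_J$ made explicit.

\begin{theorem}[Layerwise BP diversity]\label{thm:bp}
Under Assumption~\ref{ass:conc}, the following hold for every $\ell$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item The rank of $\Gamma^{(\ell),\BP}$ is at least the number of eigenvalues of $\Gamma^{(L)}$ that exceed $e^{2\bar\rho}\tau_J^2\tr\Gamma^{(L)}$. If $\tau_J=0$, the two matrices have equal rank.
\item $r_\ell\ge\bigl(1-8e^{\bar\rho}\tau_Jr^{1/4}\bigr)e^{-8\bar\rho}r$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:bp}. The corresponding estimates in the proof in~\cite{wlc} have a threshold of order $\tau_J$ in~(a) and a relative error of order $\tau_J\sqrt r$ in~(b).

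\paragraph{The capacity gap.}
We can now state the main theorem.

\begin{theorem}[Capacity separation]\label{thm:elc}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Under Assumption~\ref{ass:res} alone, for $L\ge2\bar\rho$,
\begin{equation}\label{eq:linear}
\ELC(\BP)\ge L\cdot\frac{(\sqrt r-1)\log r}{24\bar\rho+16e^{\bar\rho}r^{1/4}}.
\end{equation}
If Assumption~\ref{ass:conc} also holds, with $\tau_Jr^{1/4}\le\bar\rho/4$, then for every $L\ge1$,
\begin{equation}\label{eq:explicit}
\ELC(\BP)\ge L\max\{0,\ e^{-8\bar\rho}r-1\}.
\end{equation}
\item Let Assumptions~\ref{ass:kernel} and~\ref{ass:ffa} hold with $-\infty<\lambda_1<0$. Suppose that the kernels stay in the neighborhoods of Theorem~\ref{thm:kernel}(b) for $c=\lambda_1/2$. Then
\[
\ELC(\FFA)\le\frac{4d^2L_G^2}{c_0}\,C_{\rm env}\,\|\Sigma^{(0)}-J_N\|_F\cdot\frac{\sqrt{\bar\rho^*}}{1-\sqrt{\bar\rho^*}}.
\]
\end{enumerate}
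\end{theorem}
The proof is in Appendix~\ref{app:elc}. The bound in~(b) does not depend on $L$. If $\lambda_1=-\infty$, the same proof applies with any $c<0$, and with $e^c$ in place of $\sqrt{\bar\rho^*}$.

The coefficient of $L$ in~\eqref{eq:linear} increases with $r$. Hence $\ELC(\BP)=\Omega(L)$ whenever $r$ stays bounded away from $1$, whereas~\eqref{eq:explicit} is informative only for $r>e^{8\bar\rho}$. The condition for~\eqref{eq:explicit} covers the regime $\tau_J\sqrt r\to0$ of~\cite{wlc} for each fixed $\bar\rho>0$. For $\bar\rho=0$, all Jacobians equal $I$ and we may take $\tau_J=0$.

\section{A Test Network}

An explicit network shows that the conditions on $\tau_J$ above cannot be dropped.

\begin{proposition}[Concentration is needed for the constant]\label{prop:example}
Fix $\bar\rho>0$, $t\ge1/\bar\rho$ and $L,N\ge2$. There are a ReLU network of the form~\eqref{eq:net} and $N$ inputs that satisfy Assumptions~\ref{ass:res} and~\ref{ass:conc} with $\tau_J=e^{1/t}-1$, such that:
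\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item for one squared loss, $\Gamma^{(L)}$ has rank $1$, while $\Gamma^{(\ell),\BP}$ has rank $N$ for all $\ell<L$;
\item for another, $r=N$, while $r_\ell\le4\bigl(3L(t+1+\sqrt{\varepsilon_0})\bigr)^4$ for all $\ell<L$.
\end{enumerate}
\end{proposition}
The construction is in Appendix~\ref{app:example}. Part~(a) rules out equality of ranks. For part~(b), fix $L>e^{8\bar\rho}$ and let $N\to\infty$ with $t=o(N^{1/4})$. Then $\ELC(\BP)=N+o(N)$, so both~\eqref{eq:explicit} and the inequality $r_\ell\ge e^{-8\bar\rho}r$ fail for large $N$. Here $\tau_Jr^{1/4}$ is of order $N^{1/4}/t$, which may tend to infinity as slowly as we please. The exponent $1/4$ is therefore optimal.

\section{Conclusions and Limitations}

The capacity gap follows from the strong law of large numbers and two norm estimates. Linear growth for BP needs only the residual form of the blocks and some diversity in the output errors.

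\textbf{Limitations.}
The FFA bound is conditional, as it is in~\cite{wlc}. An i.i.d.\ kernel recursion with a negative exponent independent of $L$ is assumed. We do not derive it from~\eqref{eq:net}, whose blocks approach the identity as $L$ grows, or from the training dynamics. We have not optimized the constant $\bar\rho/4$.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

\section{Two Lemmas and their Proofs}

\subsection{Proof of Lemma~\ref{lem:erank} (Two Effective-Rank Estimates)}\label{app:erank}

We use the Schatten norm $\|X\|_4:=\bigl(\tr (XX^\top)^2\bigr)^{1/4}$. It is a norm, and it satisfies $\|X\|_4\le\|X\|_F$ and $\|YX\|_4\le\|Y\|_\op\|X\|_4$~\cite[Chapter~IV]{bhatia}.

\begin{proof}
\textbf{Part (a).} Write $\frac1N\sum_i\dist(\delta_i,\R v)^2=\kappa\tr\Gamma$. By Pythagoras, $v^\top\Gamma v=(1-\kappa)\tr\Gamma$. Since $\tr(\Gamma^2)\ge(v^\top\Gamma v)^2$, we have
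\[
1/\erank(\Gamma)\ge(1-\kappa)^2\ge1-2\kappa.
\]
Hence $\erank(\Gamma)-1\le2\kappa\erank(\Gamma)\le2d\kappa$.

\textbf{Part (b).} Let $D$ and $D'$ have columns $\delta_i/\sqrt N$ and $F_i^\top\delta_i/\sqrt N$. Then $\erank(\Gamma)^{1/4}=\|D\|_F/\|D\|_4$, and likewise for $\Gamma'$ and $D'$. Comparing columns gives $\|D'\|_F\ge s\|D\|_F$ and
\begin{equation}\label{eq:split}
D'=\bar F^\top D+E,\qquad\|E\|_F\le\tau\|D\|_F.
\end{equation}
By the triangle inequality,
\[
\|D'\|_4\le\|\bar F\|_\op\|D\|_4+\tau\|D\|_F=\bigl(\|\bar F\|_\op+\tau\erank(\Gamma)^{1/4}\bigr)\|D\|_4.
\]
Divide the bound on $\|D'\|_F$ by this one and take fourth powers.
\end{proof}

\subsection{Lemma~\ref{lem:walk} and its Proof (Perturbed Products)}

Let $(A_j,K_j)_{j\ge1}$ be i.i.d., where $A_j$ is a square matrix, $K_j\ge1$, and $\E\log(\|A_1\|+K_1)<\infty$. All norms in this subsection are operator norms. For $0\le\epsilon\le1$, put
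\[
M_\epsilon(j,n):=\max_{\|E_i\|\le1}\bigl\|(A_{j+n}+\epsilon K_{j+n}E_{j+n})\cdots(A_{j+1}+\epsilon K_{j+1}E_{j+1})\bigr\|,\qquad M_\epsilon(j,0):=1.
\]
This is continuous in $\epsilon$ and in the pairs $(A_i,K_i)$. It is also submultiplicative:
\[
M_\epsilon(j,n+n')\le M_\epsilon(j,n)\,M_\epsilon(j+n,n').
\]

\begin{lemma}[Perturbed products]\label{lem:walk}
The variable $\lambda:=\liminf_n\frac1n\log M_0(0,n)$ is almost surely a constant in $[-\infty,\infty)$. For each real $c>\lambda$ there is a constant $\epsilon>0$ such that $\limsup_n\frac1n\log M_\epsilon(0,n)<c$ almost surely.
\end{lemma}

\begin{proof}
\textbf{Step 1: the lower limit is constant.}
Let $\lambda^{(j)}:=\liminf_n\frac1n\log M_0(j,n)$. Submultiplicativity gives $\lambda\le\lambda^{(j)}$. The two variables have the same law, so they agree almost surely. Thus $\lambda$ agrees almost surely with a tail variable, and it is constant by Kolmogorov's zero--one law. The strong law gives $\lambda\le\E\log(\|A_1\|+K_1)<\infty$.

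\textbf{Step 2: most positions start a good block.}
Fix $b\in(\lambda,c)$. Call $j\ge0$ \emph{$m$-good} if $M_{1/m}(j,k)\le e^{bk}$ for some $1\le k\le m$. Put
\[
Y_j:=\log(\|A_j\|+K_j)+|b|\ge0,\qquad Z_j:=Y_{j+1}\,\mathbb I[\,j\text{ is not $m$-good}\,].
\]
Almost surely, $M_0(0,k)<e^{bk}$ for some $k\ge1$. By continuity in $\epsilon$, the position $0$ is then $m$-good for all large $m$. By dominated convergence, we can fix $m$ with $\E Z_0<c-b$. Set $\epsilon:=1/m$.

\textbf{Step 3: the walk.}
Given $n\ge m$, start at $j=0$ and proceed as follows while $j\le n-m$. If $j$ is $m$-good, advance to $j+k$, where $k$ witnesses goodness. Otherwise advance to $j+1$. Finish the walk to $n$ by single steps. A good block of length $k$ contributes at most $bk$ to $\log M_\epsilon(0,n)$, and a single step from $j$ contributes at most $b+Y_{j+1}$. Therefore
\[
\log M_\epsilon(0,n)\le bn+\sum_{j=0}^{n-1}Z_j+\sum_{j=n-m+1}^{n}Y_j.
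\]
The variable $Z_j$ depends only on the pairs with indices $j+1,\dots,j+m$. So the $Z_j$ are i.i.d.\ along each residue class modulo $m$. By the strong law, the first sum is $n\,\E Z_0+o(n)$ and the second is $o(n)$. Since $b+\E Z_0<c$, the lemma follows.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:kernel} (Product Rate and Collapse Envelope)}\label{app:kernel}

\begin{proof}
Take $A_j=A_{W^{(j)}}$ and $K_j=K_{W^{(j)}}$. The $A_j$ act on the symmetric matrices with zero diagonal, equipped with the Frobenius norm. The polynomial bound in Assumption~\ref{ass:kernel} gives $\E\log(\|A_1\|+K_1)<\infty$, so Lemma~\ref{lem:walk} applies.

\textbf{Part (a).} Since $M_0\le M_\epsilon$, the upper limit of $\frac1n\log M_0(0,n)$ is almost surely below every rational $c>\lambda$. It therefore equals the lower limit $\lambda$, which we call $\lambda_1$.

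\textbf{Part (b).} Take $\epsilon$ from the lemma, and let $C_{\rm env}:=\sup_{n\ge0}e^{-cn}M_\epsilon(0,n)$. This is at least $1$ and almost surely finite. Write $e_\ell:=\Sigma^{(\ell)}-J_N$. The neighborhood condition says that
\[
\|e_\ell-A_\ell e_{\ell-1}\|_F\le\epsilon K_\ell\|e_{\ell-1}\|_F.
\]
Hence $e_\ell=(A_\ell+\epsilon K_\ell E_\ell)e_{\ell-1}$ for some operator $E_\ell$ of rank at most one and norm at most one. It follows that $\|e_\ell\|_F\le M_\epsilon(0,\ell)\|e_0\|_F\le C_{\rm env}e^{c\ell}\|e_0\|_F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bp} (Layerwise BP Diversity)}\label{app:bp}

\begin{proof}
\textbf{Part (a).} Apply~\eqref{eq:split} to the output errors, with $F_i=F_i^{(\ell)}$ and $\bar F=\bar F^{(\ell)}$. Weyl's inequality for singular values gives $\sigma_j(D')\ge e^{-\bar\rho}\sigma_j(D)-\tau_J\|D\|_F$. This is positive when $\sigma_j(D)^2>e^{2\bar\rho}\tau_J^2\tr\Gamma^{(L)}$. If $\tau_J=0$, then $D'=\bar F^\top D$ with $\bar F$ invertible.

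\textbf{Part (b).} Put $\xi:=e^{\bar\rho}\tau_Jr^{1/4}$. We may assume $\xi<1/8$. Lemma~\ref{lem:erank}(b), with $s=e^{-\bar\rho}-\tau_J$, gives
\[
r_\ell\ge e^{-8\bar\rho}r\Bigl(\frac{1-\xi}{1+\xi}\Bigr)^4\ge e^{-8\bar\rho}r(1-2\xi)^4\ge e^{-8\bar\rho}r(1-8\xi).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:elc} (Capacity Separation)}\label{app:elc}

\begin{proof}
\textbf{Part (a).} Let $L\ge2\bar\rho$ and $0\le k<L$. The matrix $F_i^{(L-k)}$ is a product of $k$ factors, each within $\bar\rho/L\le1/2$ of $I$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, its singular values lie in $[e^{-2\bar\rho k/L},e^{\bar\rho k/L}]$. Any matrix $\bar F$ within $\tau$ of all the $F_i^{(L-k)}$ has norm at most $e^{\bar\rho k/L}+\tau$. For such a $\tau$, Lemma~\ref{lem:erank}(b) gives
\begin{equation}\label{eq:key}
r_{L-k}\ge r\left(\frac{e^{-2\bar\rho k/L}}{e^{\bar\rho k/L}+2\tau r^{1/4}}\right)^4\ge r\exp\Bigl(-\frac{12\bar\rho k}{L}-8\tau r^{1/4}\Bigr).
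\end{equation}
We use this with two choices of $\bar F$.

First take $\bar F=I$. We may use $\tau=e^{\bar\rho}k/L$, since by convexity $(1+\bar\rho/L)^k-1\le e^{\bar\rho k/L}-1\le e^{\bar\rho}k/L$. Then~\eqref{eq:key} shows that $r_{L-k}\ge\sqrt r$ whenever $k\le\vartheta L$, where
\[
\vartheta:=\frac{\log r}{24\bar\rho+16e^{\bar\rho}r^{1/4}}\le\frac14.
\]
There are at least $\vartheta L$ such integers $k\ge0$, and the other layers contribute nonnegative terms. This proves~\eqref{eq:linear}.

Next take $\bar F=\bar F^{(L-k)}$ and $\tau=\tau_J$, so that $8\tau r^{1/4}\le2\bar\rho$. The average of $12\bar\rho k/L$ over $0\le k<L$ is at most $6\bar\rho$. By~\eqref{eq:key} and the AM--GM inequality, $\sum_\ell r_\ell\ge Le^{-8\bar\rho}r$. If instead $L<2\bar\rho$, then $L\le e^{8\bar\rho}$, and the term $r_L=r$ alone gives the same bound. Subtracting $L$ and using $\ELC\ge0$ proves~\eqref{eq:explicit}.

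\textbf{Part (b).} Fix a layer $\ell$. Let $\R v$ be a line containing all the vectors $\nabla G_i(\tilde h_1^{(\ell)})$. By Assumption~\ref{ass:ffa},
\[
\dist(\delta_i^{(\ell),\FFA},\R v)^2\le L_G^2\|\tilde h_i^{(\ell)}-\tilde h_1^{(\ell)}\|^2=2dL_G^2\bigl(1-\Sigma^{(\ell)}_{i1}\bigr)\le2dL_G^2\|\Sigma^{(\ell)}-J_N\|_F.
\]
Lemma~\ref{lem:erank}(a) and Theorem~\ref{thm:kernel}(b) now give
\[
\erank(\Gamma^{(\ell),\FFA})-1\le\frac{4d^2L_G^2}{c_0}\,C_{\rm env}\,\|\Sigma^{(0)}-J_N\|_F\,(\sqrt{\bar\rho^*})^{\ell}.
\]
Sum the geometric series over $\ell\ge1$.
\end{proof}

This completes the proof of the main theorem. Nothing below is used in it.

\section{The Test Network and the Optimization Bounds}

\subsection{Proof of Proposition~\ref{prop:example} (Concentration Is Needed for the Constant)}\label{app:example}

\begin{proof}
\textbf{Step 1: the network.}
Let $d=2^{N+1}$ and identify $\R^d$ with the functions on $\{\pm1\}^{N+1}$. Let $z_0,\dots,z_N$ be the coordinate functions. Their pointwise products over distinct subsets are orthogonal and have squared norm $d$. Take $W^{(\ell)}=I$ and $x_i=tz_i$ for $1\le i\le N$.

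Since $\mathrm{ReLU}(z_i)=(\one+z_i)/2$, induction gives $h_i^{(\ell)}=t_\ell z_i+m_\ell\one$. Here $t_\ell$ and $m_\ell$ do not depend on $i$, and $t\le t_\ell\le t+\frac12$. Put $s_\ell:=\sqrt{t_\ell^2+\varepsilon_0}$. The Jacobian of block $\ell+1$ is
\[
I+\frac{P_iQ_i}{Ls_\ell},\qquad P_i:=\mathrm{diag}\Bigl(\frac{\one+z_i}2\Bigr),\qquad Q_i:=I-\frac{\one\one^\top}d-\frac{t_\ell^2}{s_\ell^2}\frac{z_iz_i^\top}d.
\]
As $\|P_iQ_i\|_\op\le1$ and $s_\ell\ge t$, Assumption~\ref{ass:res} holds. So does Assumption~\ref{ass:conc}, with $\bar F^{(\ell)}=I$ and $\tau_J=e^{1/t}-1$.

\textbf{Step 2: the backward pass.}
The operator $Q_iP_i$ fixes $z_0+z_0z_i$ and annihilates $z_0-z_0z_i$. So $(F_i^{(\ell)})^\top$ fixes the second vector and multiplies the first by $\Lambda:=\prod_{j=\ell}^{L-1}(1+1/(Ls_j))$. Up to the common factor $(\Lambda+1)/2$, it acts by
\[
z_0\mapsto z_0+a\,z_0z_i,\qquad z_0z_i\mapsto z_0z_i+a\,z_0,\qquad a:=\frac{\Lambda-1}{\Lambda+1}.
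\]
For $\ell<L$, put $B:=L(t+1+\sqrt{\varepsilon_0})\ge1$. Then $\Lambda\ge1+1/B$, so $1/(3B)\le a<1$.

\textbf{Step 3: the losses.}
A squared loss with suitable targets produces any prescribed output errors. The errors $\delta_i=z_0$ give~(a), because the vectors $z_0+a\,z_0z_i$ are linearly independent. The errors $\delta_i=z_0z_i$ give $r=N$. For these errors and $\ell<L$, a multiple of $\Gamma^{(\ell),\BP}$ has trace $1+a^2\le2$ and Rayleigh quotient $a^2$ at $z_0$. Hence $r_\ell\le4/a^4$, which proves~(b).
\end{proof}

\subsection{The Polyak--{\L}ojasiewicz Inequality and the Plateau}\label{app:opt}

Theorems~2.2 and~2.3 of~\cite{wlc} are local statements about~\eqref{eq:loss}, and we use their setting. Activations satisfy $\|h\|\le B_h$, the gradient $\nabla G$ is $L_G$-Lipschitz, and $0\le\theta\le\theta_{\max}$. Each weight lies in a ball $\mathcal W_R$ of radius $R$ about its initial value. These balls are \emph{good} in the sense of~\cite{wlc}, meaning that two conditions hold on them:
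\begin{itemize}[itemsep=2pt]
\item the derivative of $W^{(\ell)}\mapsto h_i^{(\ell)}$ is bounded by $B_J$ and is $L_J$-Lipschitz;
\item the Gram matrix $H$ of the vectors $\psi_i:=\nabla_{W^{(\ell)}}G(h_i^{(\ell)})$ satisfies $H\succeq(\mu_H/2)I$, where $\mu_H>0$.
\end{itemize}
Let $\sigma$ be the sigmoid, and let $\cL^{(\ell)*}\ge0$ be the minimum of $\cL^{(\ell)}$ over $\mathcal W_R$. With maxima taken over $\|h\|\le B_h$, put $M:=\max\|\nabla G\|$, $U:=\theta_{\max}+\max|G|$, and
\[
\gamma:=\frac{\sigma(-U)}{N\sqrt{1+U}},\qquad\mu:=\mu_H\gamma^2,\qquad\beta:=\tfrac12M^2B_J^2+2(L_GB_J^2+ML_J).
\]

\begin{proposition}[Pointwise optimization bounds]\label{prop:opt}
On the good balls, $\cL^{(\ell)}$ is $\beta$-smooth, the residuals satisfy $w_i\sigma(u_i)\ge\gamma$, and
\[
\cL^{(\ell)}-\cL^{(\ell)*}\le\frac{\|\nabla\cL^{(\ell)}\|_F^2}{2\mu}\le2M^2B_J^2\,\frac{\beta}{\mu^2}.
\]
\end{proposition}

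\begin{proof}
We have $\nabla\cL^{(\ell)}=\sum_i\mp w_i\sigma(u_i)\psi_i$, where $\sum_iw_i=2$, $w_i\ge1/N$ and $|u_i|\le U$. This gives the residual bound. Each $\psi_i$ is bounded by $MB_J$ and is $(L_GB_J^2+ML_J)$-Lipschitz, and $\sigma'\le1/4$. This gives $\beta$-smoothness and $\|\nabla\cL^{(\ell)}\|_F\le2MB_J$.

Since $\sum_iw_i^2\ge4/N$, $N\ge2$ and $\cL^{(\ell)}\le2(1+U)$,
\[
\|\nabla\cL^{(\ell)}\|_F^2\ge\frac{\mu_H}2\cdot\frac{4\sigma(-U)^2}N=2\mu N(1+U)\ge2\mu\cL^{(\ell)}.
\]
Finally, $\mu_H/2\le H_{11}\le M^2B_J^2$ and $\gamma\le1/4$, so $\mu\le\beta$. The last inequality of the proposition follows.
\end{proof}

The first inequality is the Polyak--{\L}ojasiewicz inequality of~\cite[Theorem~2.2]{wlc}. Let $V_k$ be the layer average of $\cL^{(\ell)}-\cL^{(\ell)*}$ at iteration $k$. The proposition gives $V_k=O(\beta/\mu^2)$ at every iterate in the good balls, whatever the update rule. For step sizes $\eta\le2/\mu$, this implies the bound
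\[
V_k\le(1-\eta\mu/2)^kV_0+O(e^{2\rho}\beta/\mu^2)
\]
of~\cite[Theorem~2.3]{wlc}, where $\rho\ge0$ is the block Lipschitz constant.

That theorem also asserts that the iterates never leave the balls. They stay inside as long as the step sizes sum to at most $R/(2MB_J)$. With a constant step $0<\eta\le1/\beta$, however, they cannot stay in good balls forever. Once the threshold schedule of~\cite{wlc} reaches its cap, the first layer has a fixed nonnegative objective. By the gradient lower bound above, each step inside the ball lowers it by at least $\eta\mu N(1+U)$. For constant steps, the plateau bound therefore holds up to the exit time, in line with the conditional reading given in the text of~\cite{wlc}.

\end{document}
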